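# THE DIMENSION OF THE NOISE IN PRIVATE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private release of a score vector needs noise in every direction, but a private argmax does not. We study how few dimensions the noise can occupy under pure differential privacy. Suppose that adjacent score vectors change each comparison between two outputs by at most $\Delta$, and that $\varepsilon\le1$. With $n\ge30$ candidates and an option to abstain, the least worst-case regret over all noise distributions of dimension at most $r$ is $\Theta(r\,n^{2/(r-1)}\Delta/\varepsilon)$ for $2\le r\le\log n$. On $n\times n$ assignment, again over all noise distributions, $\Theta(n)$ dimensions are necessary and sufficient for finite privacy, and $\Theta(n\log n)$ for regret of the minimax order. On every polytope, a private log-concave noise of expected spread $\sigma\Delta/\varepsilon$ can be replaced by an equally private one of dimension $\tilde O(\sigma^2)$ and spread $\tilde O(\sigma\Delta/\varepsilon)$, where $\tilde O$ hides logarithms of the ambient dimension. An explicit polytope shows that the exponent 2 cannot be lowered, even if accuracy is abandoned.

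## 1 INTRODUCTION

Additive noise has a size and a dimension, and privacy analyses usually economize only on the first. Report noisy max draws one random variable per candidate (Dwork & Roth, 2014), and mechanisms for private matching draw one per edge (Sealfon, 2016; Hu et al., 2026). If the noisy scores are published, there is no alternative, because a direction without noise is revealed exactly. If only the winner is published, fewer variables may do. Oracle-efficient learning depends on this, since its candidates are too many to perturb one by one (Neel et al., 2019; Dudík et al., 2020).

Anonymous (2027) computes the exact pure privacy of a noisy argmax over a polytope, for noise with a log-concave density. The answer depends on a convex set attached to the noise, its privacy body, and only on the part of that set inside the tangent cones of the polytope. The same paper shows that full-dimensional noise attains the minimax regret on selection with abstention and on assignment, so those rates cannot be improved. Its formula leaves room for a different saving, which its design theory of bounded bodies does not reach. A body may contain a whole subspace that misses the tangent cones, and the noise may then vanish along that subspace. *How many dimensions of noise does a private argmax need, and how quickly does its accuracy deteriorate as dimensions are removed?*

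### 1.1 Our Results

Noise confined to a subspace $L$ can be private exactly when the vertices of the polytope project to distinct vertices of its projection onto $L$ (Theorem 1). Two dimensions therefore suffice for selection among any number of candidates.

Accuracy needs more. Suppose that $N$ allowed shifts have disjoint sets of $\eta$-optimal vertices, and let $\varepsilon\le1$ and $2\le r\le\frac14\log N$. Then every private noise of dimension at most $r$ has expected spread at least of order $rN^{1/r}\eta/\varepsilon$. For log-concave noise the bound rises to

$$r\,N^{2/(r-1)}\,\eta/\varepsilon \tag{1}$$

(Theorem 2). On selection with abstention, (1) is the exact order of the optimal worst-case regret, and log-concavity is not needed (Theorem 5). On assignment we locate the dimension at which the regret leaves the minimax order (Theorem 6). Under score-range adjacency and for $\varepsilon\le1$, the least dimensions over all noise distributions are as follows.

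| Readout | Finite privacy | Regret of minimax order | Releasing the scores |
|---|---|---|---|
| $n\ge2$ candidates and abstention | $2$ | $\Theta(\log n)$ | $n$ |
| $n\times n$ assignment | $\Theta(n)$ | $\Theta(n\log n)$ | $(n-1)^2$ |

On both readouts, the dimension needed for optimal accuracy has the order of the regret in units of $\Delta/\varepsilon$. Over general polytopes the law is quadratic instead. Under score-range adjacency, every private log-concave noise of spread $\sigma\Delta/\varepsilon$ can be compressed to dimension $\tilde O(\sigma^2)$, with no loss of privacy and a polylogarithmic loss of spread (Theorem 3). Conversely, a polytope with $4m$ vertices in $\mathbb R^m$ admits $\sigma=O(\sqrt{m\log m})$, while every noise of dimension below $m/4$ has infinite privacy loss on it (Theorem 4).

### 1.2 Related Work

The model and the full-dimensional benchmarks come from Anonymous (2027). Our Lemma 1 is a dual form of that paper's cone identity, extended to degenerate noise by the same argument.

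Sufficient conditions for low-dimensional perturbations are known. They include separator sets (Neel et al., 2019), translation matrices (Dudík et al., 2020) and the shifting mechanism (Chandra et al., 2024). Closest is the approximability condition of Wang et al. (2022), which is essentially the sufficient half of Lemma 1 for Laplace coefficients. They observe that $\lceil\log_2 n\rceil$ coefficients stabilize a choice among $n$ experts. Our constructions place candidates on a sphere, an idea of Neel et al. (2020). We know of no earlier lower bound that trades dimension against accuracy, and of no compression theorem for general polytopes. Canonne et al. (2025) count the random bits needed for private counting queries, which is a different resource.

The condition in Theorem 1 is the null-space condition of convex recovery (Chandrasekaran et al., 2012). The lower bounds build on the packing method of Hardt & Talwar (2010). The exponent in (1) is that of polytope approximation (Dudley, 1974; Naszódi et al., 2020), and we obtain it by combining Dudley's argument with the parametrization of Minty (1962). Theorem 3 uses the $\ell$-position and random projections from the local theory of normed spaces (Pisier, 1989). Theorem 4 uses a spectral argument in the spirit of Forster (2002).

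## 2 PRELIMINARIES

Let $Q$ be a polytope with at least two vertices, let $D=Q-Q$, and let $V=\operatorname{span}D$ have dimension $m$. Scores, shifts and noise are always projected onto $V$, which changes no output. We write $h_K$, $\gamma_K$ and $K^\circ$ for the support function, gauge and polar of $K$, and $P_L$ for the orthogonal projection onto $L$. At a vertex $v$, the tangent cone is $T_v=\operatorname{cone}(Q-v)$ and the normal cone is $N_v=T_v^\circ$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Definition 1** (Noise and its dimension). A *noise* is any random vector $Z$ in $V$ whose law does not depend on the scores. Its *dimension* is that of the affine hull of its support. It is *log-concave* if it has a log-concave density on that hull. The mechanism $M_Z(w)$ returns the vertex $x$ maximizing $\langle w+Z,x\rangle$, with ties broken by a fixed order.

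**Definition 2** (Privacy and accuracy). The *allowed shifts* form a symmetric convex body $A\subset V$. The noise is *$\varepsilon$-private* if
$$\Pr[M_Z(w)=v]\le e^\varepsilon\Pr[M_Z(w+d)=v]$$
for all $w\in V$, $d\in A$ and vertices $v$. Its *spread* is $\mathbb E\,h_D(Z)$, and its *regret* is $\sup_w\{h_Q(w)-\mathbb E\langle w,M_Z(w)\rangle\}$.

The regret is at most the spread, because $\langle w,x-M_Z(w)\rangle\le h_D(Z)$ for every $x\in Q$. *Score-range adjacency* is $A=\Delta D^\circ$. *Per-score adjacency* allows each score to change by $\Delta_\infty$. Selection with abstention is $Q_n=\operatorname{conv}\{0,e_1,\dots,e_n\}$. Assignment is the Birkhoff polytope $\mathsf B_n$, whose vertices are the permutation matrices $X_\pi$.

## 3 CORRECTIVE SETS

The noise does not have to cancel a shift of the scores. It only has to restore the winner.

**Definition 3** (Corrective sets and absorption). A compact convex set $K\ni0$ is *corrective* if, for every vertex $v$ and every $d\in A$, some $u\in K$ has $u+d\in N_v$. A noise *absorbs $K$ at cost $t$* if $\Pr[Z\in E+u]\ge e^{-t}\Pr[Z\in E]$ for all $u\in K$ and all Borel sets $E$.

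The first condition says that $A\subseteq N_v-K$. Comparing support functions, it is equivalent to

$$h_A(z)\le h_K(-z)\qquad\text{for every vertex }v\text{ and every }z\in T_v. \tag{2}$$

**Lemma 1** (Certificates). *A log-concave noise is $\varepsilon$-private if and only if it absorbs a corrective set $K$ at cost $\varepsilon$. In that case $K$ can be chosen parallel to the affine hull of the noise, with $tK$ absorbed at cost $t\varepsilon$ for every $t\ge0$.*

**Theorem 1** (Finite privacy). *For a subspace $L\subseteq V$ the following are equivalent.*

(a) *Some noise on a translate of $L$ is $\varepsilon$-private for some finite $\varepsilon$.*

(b) *$L$ meets the interior of $N_v$ for every vertex $v$.*

(c) *For every $\varepsilon>0$, some log-concave noise on $L$ is $\varepsilon$-private.*

Pure privacy forces every vertex to be a possible output at every score vector, and only a subspace satisfying (b) can arrange this (Appendix B). Condition (b) does not involve $A$. It says that the points $P_Lv$ are distinct vertices of $P_LQ$.

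## 4 DIMENSION AND SPREAD

A low-dimensional projection can keep all the vertices, but it crowds them together. The next lemma measures the crowding.

**Lemma 2** (Monotone packing). *Let $r,N\ge2$ and $t>0$. Let $a_1,\dots,a_N\in\mathbb R^r$ be the vertices of a polytope, and let $y_1,\dots,y_N\in\mathbb R^r$ satisfy*
$$\langle y_i-y_j,a_i-a_j\rangle\ge t\quad(i\ne j),\qquad |\langle y_i-y_j,a_k-a_l\rangle|\le\rho\quad(\text{all }i,j,k,l).$$
*Then $N\le(C\rho/t)^{(r-1)/2}$.*

**Definition 4** (Packing). Shifts $d_1,\dots,d_N\in A$ form an *$\eta$-packing*, for $\eta>0$, if no vertex $x$ satisfies $\langle d_i,x\rangle\ge h_Q(d_i)-\eta$ for two different $i$.

**Theorem 2** (The cost of low dimension). *Let $Q$ have an $\eta$-packing of size $N$, let $0<\varepsilon\le1$, and let $2\le r\le\frac14\log N$. Every $\varepsilon$-private noise of dimension at most $r$ has spread at least $c\,rN^{1/r}\eta/\varepsilon$. If it is log-concave, its spread is at least $c\,rN^{2/(r-1)}\eta/\varepsilon$.*

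Low-dimensional noise gives substantial probability to some small ball. A score vector can cancel the center of that ball, and the output then reveals which shift was applied. For the second bound, the corrections supplied by Lemma 1 play the role of the $y_i$ in Lemma 2 (Appendix C.1).

In the other direction, the spread limits how many dimensions are of use.

**Theorem 3** (Compression). *Under score-range adjacency, let $Q$ admit an $\varepsilon$-private log-concave noise of spread $\sigma\Delta/\varepsilon$. Then it admits an $\varepsilon$-private log-concave noise of dimension at most $C\sigma^2\log^8(2m)$ and spread at most $C\sigma\log^4(2m)\,\Delta/\varepsilon$.*

A random sketch reproduces every correction up to half an allowed shift. That error can itself be corrected, so twice the sketched set is exactly corrective. We then build a new noise on the sketch (Appendix C.2).

**Theorem 4** (The square is necessary). *Let $\chi_1,\dots,\chi_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix, $m\ge4$, and let*
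$$Q=\operatorname{conv}\{\pm e_i,\ \pm\tfrac2m\chi_j: i,j\in[m]\}.$$
*Under score-range adjacency, some $\varepsilon$-private log-concave noise has spread at most $C\sqrt{m\log m}\,\Delta/\varepsilon$. Every noise with finite privacy has dimension at least $m/4$.*

For the Walsh matrix, this readout selects the largest coordinate or the largest rescaled Fourier coefficient. A subspace that keeps all its vertices must be correlated with each of $m$ orthogonal vectors (Appendix C.3).

## 5 ABSTENTION AND ASSIGNMENT

The lower bounds of this section concern regret, which does not control spread: noise with infinite mean can have finite regret. We bridge the two by showing that small regret confines the noise, as seen from a large face, to a small set of probability $e^{-O(r)}$ (Lemma D.1).

**Theorem 5** (Selection with abstention). *On $Q_n$ under score-range adjacency, let $n\ge30$, $0<\varepsilon\le1$, and let $r$ be an integer with $2\le r\le\log n$. The least regret of an $\varepsilon$-private noise of dimension at most $r$ is*
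$$\Theta\big(r\,n^{2/(r-1)}\Delta/\varepsilon\big),$$
*with absolute constants. A log-concave noise attains this order.*

In units of $\Delta/\varepsilon$, planar noise thus costs $n^2$, three-dimensional noise costs $n$, and the minimax order $\log n$ requires $\Omega(\log n)$ dimensions. For the lower bound we choose scores that equalize the winning probabilities. Privacy makes near-ties rare, and the noise values with few near-ties form a monotone packing (Appendix D.2).

**Theorem 6** (Assignment). *On $\mathsf B_n$, let $n\ge2$, $0<\varepsilon\le1$, and let $s$ be a positive integer. In (b) and (c) adjacency is score-range.*

(a) *The least dimension of a noise with finite privacy lies between $\lfloor n/2\rfloor$ and $n-1$.*

(b) *For $s\ge2$, some $\varepsilon$-private log-concave noise of dimension at most $sn$ has regret at most $4s\,n^{1+2/(s-1)}\Delta/\varepsilon$.*

(c) *For $s\le c\log n$, every $\varepsilon$-private noise of dimension at most $sn$ has regret at least*
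$$c\,(s/\log n)^5\,s\,n^{1+1/s}\Delta/\varepsilon.$$
*For log-concave noise, the exponent $1+1/s$ improves to $1+2/s$.*

(d) *Under per-score adjacency, (c) holds with $\Delta=n\Delta_\infty$, and some $\varepsilon$-private log-concave noise of dimension at most $sn$ has regret at most $8s\,n^{2+2/s}\Delta_\infty/\varepsilon$.*

The noise in (b) and (d) is $Z_{ij}=\langle\xi_i,a_j\rangle$, with public $a_j\in\mathbb R^s$ and independent random $\xi_i\in\mathbb R^s$. The mechanism still solves a single assignment problem. Part (d) determines the exponent for log-concave noise under per-score adjacency.

**Corollary 1** (The threshold for assignment). *Under score-range adjacency and for $\varepsilon\le1$, regret $O(n\log n\,\Delta/\varepsilon)$ on $\mathsf B_n$ is attained by $\varepsilon$-private noise of dimension $O(n\log n)$, and by no $\varepsilon$-private noise of dimension $o(n\log n)$.*

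Indeed, take $s=\lceil\log n\rceil+1$ in (b). With $x=(\log n)/s$, the bound in (c) is $c\,e^xx^{-6}\cdot n\log n\,\Delta/\varepsilon$, and $e^xx^{-6}\to\infty$.

## 6 DISCUSSION

The optimal mechanisms of Anonymous (2027) for abstention and assignment both use more dimensions than they need, by a factor $\Theta(n/\log n)$. No larger saving preserves the order of their regret.

Some gaps remain. On assignment under score-range adjacency, the exponent at dimension $sn$ lies between $1+1/s$ and $1+2/(s-1)$, and is at least $1+2/s$ for log-concave noise. Theorem 3 assumes log-concavity, compares spreads rather than regrets, and loses logarithms. All the lower bounds use pure privacy on unrestricted scores.

## A TOOLS FROM CONVEXITY AND PROBABILITY

**Notation.** $G$ is a standard Gaussian vector, $\ell(K)=\mathbb E\,h_K(G)$ and $\operatorname{rad}K=\max_{u\in K}|u|$. A symmetric $K$ has $\operatorname{rad}K\le2\ell(K)$. The volume radius $\operatorname{vr}K$ is the radius of the Euclidean ball with the volume of $K$.

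**Classical facts.**

- **(F1) Milman.** Every symmetric convex body in $\mathbb R^k$ has an invertible linear image $U$ such that $U$ and $U^\circ$ are each covered by $C_0^k$ Euclidean unit balls, with $C_0$ absolute (Pisier, 1989, Ch. 7).
- **(F2) Pisier.** If $K\subset\mathbb R^q$ is a symmetric convex body, $f:\mathbb R^q\to K$ is measurable and $\Theta=\mathbb E[f(G)G^\top]$, then $\mathbb E\,\gamma_K(\Theta G)\le C\log(2q)$ (Pisier, 1989, Ch. 2).
- **(F3) Santaló.** A symmetric convex body has $\operatorname{vr}K\cdot\operatorname{vr}K^\circ\le1$.
- **(F4) Chevet.** A matrix $H$ with iid standard Gaussian entries has $\mathbb E\sup_{u\in K,y\in U}\langle Hu,y\rangle\le C(\ell(K)\operatorname{rad}U+\ell(U)\operatorname{rad}K)$ (Vershynin, 2018, §8.7).
- **(F5) Vitale (1996).** A compact $K$ has $\mathbb E\sup_{u\in K}e^{\langle G,u\rangle-|u|^2/2}\le e^{\ell(K)}$.
- **(F6) Talagrand (1996).** If $f$ is $b$-Lipschitz, then $\mathbb Ef(\xi)\le\mathbb Ef(G)+b\sqrt{2\,\mathrm{KL}(\xi\|G)}$.
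- **(F7) Nets.** Consider a set system of VC dimension at most $d$ on a finite probability space, and $l\ge\max\{d,8/\beta\}$ iid samples. The probability that they miss some set of measure greater than $\beta$ is at most $2(2el/d)^d2^{-\beta l/2}$ (Blumer et al., 1989).

**Faces.** If $y$ exposes a face $F$ of $Q$, then for each value of $Z$ and all large $t$, $M_Z(w+ty)$ is the output of the mechanism on $F$ at $w$. Hence $\varepsilon$-privacy passes to faces. Projecting onto $\operatorname{span}(F-F)$ preserves log-concavity and does not increase the dimension. We replace projected sets by their closures.

## B PROOFS FOR SECTION 3

*Proof of Lemma 1.* Let $L$ be the direction space of the affine hull of $Z$.

Suppose $Z$ absorbs a corrective $K$ at cost $\varepsilon$. Then $K\subseteq L$. By (2), $L$ is orthogonal to no difference of two vertices, so ties have probability zero. Given $v$ and $d$, choose $u\in K$ with $u+d\in N_v$. Since $N_v$ is a convex cone,
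$$\Pr[w+d+Z\in N_v]\ge\Pr[w+Z-u\in N_v]\ge e^{-\varepsilon}\Pr[w+Z\in N_v].$$

Conversely, let $Z$ be $\varepsilon$-private, with density $e^{-\phi}$ for a closed convex $\phi$. The recession function $\phi^\infty$ satisfies $\phi(y+u)\le\phi(y)+\phi^\infty(u)$ (Rockafellar, 1970, §8). It is positive on $L\setminus\{0\}$, because $e^{-\phi}$ is integrable. So $K=\{u\in L:\phi^\infty(u)\le\varepsilon\}$ is compact and convex, and $tK$ is absorbed at cost $t\varepsilon$.

If (2) fails, rescaling gives $z\in T_v$ and $d\in A$ with $h_K(-z)<\varepsilon<\langle d,z\rangle$. Then $\phi^\infty(u)+\langle z,u\rangle>0$ on $L\setminus\{0\}$. Thus $\phi+\langle z,\cdot\rangle$ grows at least linearly, and $\mathbb Ee^{-\langle z,Z\rangle}<\infty$. Choose $w$ at which $v$ has positive probability. The output $v$ at $w+kd$ requires $\langle z,w+kd+Z\rangle\le0$, which has probability $O(e^{-k\langle d,z\rangle})$ by Markov's inequality. Privacy requires probability at least $e^{-k\varepsilon}\Pr[M_Z(w)=v]$. This is a contradiction for large $k$. □

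*Proof of Theorem 1.* (a)⇒(b). Let the noise lie on $b+L$, and let $y\in\operatorname{int}N_v$. The vertex $v$ has positive probability at a large multiple of $y$. Any two score vectors are joined by finitely many allowed shifts, so $v$ also has positive probability at $-b-y$. Hence some $u\in L$ has $u-y\in N_v$, and then $u\in\operatorname{int}N_v$.

(b)⇒(c). Choose $y_v\in L\cap\operatorname{int}N_v$, scaled so that $y_v+A\subseteq N_v$. A ball of $L$ about the origin, with radius $b=\max_v|y_v|$, is corrective. The density proportional to $e^{-\varepsilon|z|/b}$ on $L$ absorbs it at cost $\varepsilon$.

(c)⇒(a) is immediate. □

## C PROOFS FOR SECTION 4

### C.1 The Lower Bounds

*Proof of Lemma 2.* We attach a segment to each index and compare the volumes of tubes around the segments.

Let $U=\operatorname{conv}\{a_i-a_j\}$ have dimension $k\le r$, and project the $y_i$ onto its span. The hypotheses give $\rho\ge t$. If $k=1$, then $N=2$ and the claim holds, so let $k\ge2$. Translate so that $a_1=y_1=0$. Then $a_i\in U$ and $y_i/\rho\in U^\circ$. Apply a linear map to the $a_i$, and its inverse transpose to the $y_i$, so that (F1) holds for $U$.

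Choose an outer normal $n_i$ at $a_i$ with $h_U(n_i)=1$, so that $\langle n_i,a_i-a_j\rangle\ge0$ for all $j$. The covering of $U$ gives $\operatorname{rad}U\le C_0^k$, hence $|n_i|\ge C_0^{-k}$. Consider the segments
$$I_i=\{a_i+y_i/\rho+\theta n_i:0\le\theta\le1\}.$$
For $i\ne j$, a point of $I_i$ minus a point of $I_j$ has the form $p+q$, with $p=a_i-a_j$ and $\langle p,q\rangle\ge t/\rho$. Since $|p+q|^2\ge4\langle p,q\rangle$, the open neighborhoods of radius $\alpha=\sqrt{t/\rho}\le1$ of the segments are disjoint.

Let $\omega_k$ be the volume of the unit ball. Each neighborhood has volume at least $C_0^{-k}\alpha^{k-1}\omega_{k-1}$. All lie within distance 1 of $U+2U^\circ$, so their union is covered by $C_0^{2k}$ balls of radius 4. As $\omega_k\le2\omega_{k-1}$,
$$N\le2(4C_0^3)^k\alpha^{-(k-1)}\le(C\rho/t)^{(k-1)/2}\le(C\rho/t)^{(r-1)/2}.\qquad\square$$

We prove Theorem 2 in a local form that also serves for regret.

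**Proposition C.1.** *Let $Q$ have an $\eta$-packing of size $N$. Let $Z$ be $\varepsilon$-private of dimension at most $r$, where $\varepsilon\le1$ and $r\ge2$. Let $\Xi$ be a subset of its affine hull with probability at least $p$ and $h_D$-diameter at most $\rho$. Put $\kappa=\rho\varepsilon/(r\eta)$. Then:*

(a) $pN\le e^{2r}(1+2\kappa)^r$.

(b) *If $Z$ is log-concave, $pN\le e^r\max\{1,(C\kappa)^{(r-1)/2}\}$.*

*Proof.* (a) Let $k=\lceil r/\varepsilon\rceil$, so that $k\varepsilon\le2r$. The set $\Xi$ is covered by at most $(1+2\kappa)^r$ balls of $h_D$-radius $k\eta$. One of them, centered at $z_0$, has probability at least $p'=p(1+2\kappa)^{-r}$.

When $Z$ lies in this ball, the output at $kd_i-z_0$ is within $\eta$ of optimal for $d_i$. By privacy, the output at $-z_0$ has that property with probability at least $e^{-2r}p'$. These $N$ events are disjoint, which gives (a).

(b) Let $v_i$ be a vertex maximizing $d_i$. The packing gives $\langle d_i,v_i-v_j\rangle>\eta$ for $j\ne i$. Take $K\subseteq L$ from Lemma 1, choose $u_i\in K$ with $u_i-d_i\in N_{v_i}$, and put $y_i=(r/\varepsilon)u_i$. Then
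$$\langle y_i-y_j,v_i-v_j\rangle\ge2r\eta/\varepsilon\quad(i\ne j),\qquad\Pr[Z\in\Xi+y_i]\ge e^{-r}p.$$
Some point therefore lies in at least $e^{-r}pN$ of the sets $\Xi+y_i$. For these indices, $h_D(y_i-y_j)\le\rho$. By Theorem 1, the points $a_i=P_Lv_i$ are the vertices of their convex hull. If there are at least two such indices, apply Lemma 2. □

*Proof of Theorem 2.* Let the spread be $S<\infty$. By Markov's inequality, the proposition applies to the part of the affine hull where $h_D\le2S$, with $p=1/2$ and $\rho=4S$. Since $N^{1/r}\ge e^4$, part (a) gives $\kappa\ge cN^{1/r}$, and part (b) gives $\kappa\ge cN^{2/(r-1)}$. □

### C.2 Compression

We use two auxiliary lemmas. The first finds coordinates in which both the corrections and the readout have small Gaussian width. The second turns small width into pure privacy.

**Lemma C.2.** *Let $K,U\subset\mathbb R^q$ be symmetric convex bodies. Suppose that, for every integer $k\ge1$, $K$ is covered by at most $4e^{2k}$ translates of $(8\sigma/k)U^\circ$. Then some invertible $T$ has $\ell(TK)=\ell(T^{-\top}U)=W$ with $W^2\le C\sigma\log^4(2q)$.*

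*Proof.* The product $\ell(TK)\ell(T^{-\top}U)$ is invariant under scaling $T$ and is coercive on $|\det T|=1$, so it has a minimizer. The hypothesis is unchanged by this change of coordinates. We may thus assume that the identity is a minimizer and that both widths equal $W$.

The matrix $\mathbb E[\nabla h_K(G)G^\top]$ is the Hessian at zero of the convex function $y\mapsto\mathbb E\,h_K(y+G)$. It is therefore symmetric and positive semidefinite, and its trace is $\mathbb E\,h_K(G)=W$. The same holds for $U$. Differentiating the product at $T=I$ shows that the two matrices coincide. Call this matrix $\Theta$. By (F2), both $\mathbb E\gamma_K(\Theta G)$ and $\mathbb E\gamma_U(\Theta G)$ are at most $C\log(2q)$.

Let $\theta_1\ge\dots\ge\theta_q$ be the eigenvalues of $\Theta$. Some $k$ has $k\theta_k\ge W/(1+\log q)$. Let $E$ be spanned by the first $k$ eigenvectors. The vector $\Theta G$ has the law of $\theta_kP_EG$ plus an independent centered Gaussian, so $\mathbb E\gamma_K(P_EG)\le C\log(2q)/\theta_k$. Polar coordinates and Jensen's inequality give
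$$\operatorname{vr}(K\cap E)\ge\frac{\mathbb E|P_EG|}{\mathbb E\gamma_K(P_EG)}\ge\frac{c\sqrt k\,\theta_k}{\log(2q)},$$
and likewise for $U\cap E$.

Now project the assumed covering onto $E$. Since $P_E(U^\circ)$ is the polar of $U\cap E$ within $E$, (F3) gives
$$\operatorname{vr}(K\cap E)\operatorname{vr}(U\cap E)\le C\sigma/k.$$
Hence $(k\theta_k)^2\le C\sigma\log^2(2q)$, and the choice of $k$ finishes the proof. □

**Lemma C.3.** *Let $K\ne\{0\}$ and $U$ be symmetric compact convex subsets of $\mathbb R^r$. Some log-concave $\xi$ absorbs $K$ at cost $\varepsilon$ and has $\mathbb E\,h_U(\xi)\le C\ell(K)\ell(U)/\varepsilon$.*

*Proof.* First let $\ell(K)=1/2$. Define the convex function
$$\phi(y)=\min_u\big\{\gamma_K(u)+\tfrac12|y-u|^2\big\},$$
which satisfies $\phi(y+u')\le\phi(y)+\gamma_K(u')$. Let $u=u(y)$ be the minimizer. Optimality along the ray through $u$ gives $\gamma_K(u)=\langle y,u\rangle-|u|^2$. Therefore
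$$\psi(y):=\tfrac12|y|^2-\phi(y)=\langle y,u\rangle-\tfrac12|u|^2-\gamma_K(u)=\tfrac12|u|^2.$$
By (F5) applied to $(j+1)K$, for every integer $j\ge0$,
$$\mathbb E\big[e^{\psi(G)}\,\mathbf 1\{j\le\gamma_K(u(G))<j+1\}\big]\le e^{-j+(j+1)/2}.$$
Thus $1\le\mathbb Ee^{\psi(G)}<\infty$, and we let $\xi$ have density proportional to $e^{-\phi}$. Since $\operatorname{rad}K\le1$, we have $|u|\le\gamma_K(u)$, and so
$$\mathrm{KL}(\xi\|G)\le\mathbb E\,\psi(\xi)\le\sum_{j\ge0}\tfrac12(j+1)^2e^{(1-j)/2}\le C.$$
By (F6), $\mathbb E\,h_U(\xi)\le\ell(U)+C\operatorname{rad}U\le C\ell(U)$.

For general $K$, apply this construction to $K/(2\ell(K))$ and multiply the resulting vector by $2\ell(K)/\varepsilon$. □

*Proof of Theorem 3.* Scale so that $\Delta=1$ and $A=D^\circ$. Let $K_0$ be the corrective set of Lemma 1.

*Covering.* Suppose points $u_i\in K_0$ are more than $4\sigma/k$ apart in the norm $h_D$. The balls of radius $2\sigma/\varepsilon$ about the points $(k/\varepsilon)u_i$ are disjoint. Each has probability at least $e^{-k}/2$, by Markov's inequality and absorption. So there are at most $2e^k$ such points. Taking a maximal family, the symmetric corrective set $K=K_0-K_0$ is covered by at most $4e^{2k}$ balls of radius $8\sigma/k$ with centers in $K$.

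Identify $\operatorname{span}K$ with $\mathbb R^q$, and write the norm $h_D$ on it as $h_U$. By Lemma C.2, we can choose the identification so that $\ell(K)=\ell(U)=W$ with $W^2\le C\sigma\log^4(2m)$. By (2), $K$ contains a vector of norm at least 1. Hence $1\le\operatorname{rad}K\operatorname{rad}U\le4W^2$.

*Sketching.* Let $\Gamma$ and $\Gamma'$ be independent $r\times q$ matrices with iid $\mathcal N(0,1/r)$ entries. Then $\mathbb E\,\ell(\Gamma K)\le W$ and $\mathbb E\,\ell(\Gamma U)\le W$. The matrices $\Gamma_\pm=(\Gamma\pm\Gamma')/\sqrt2$ are independent copies of $\Gamma$, and
$$\Gamma^\top\Gamma-\Gamma'^\top\Gamma'=\Gamma_+^\top\Gamma_-+\Gamma_-^\top\Gamma_+.$$
Jensen's inequality, followed by (F4) conditionally on $\Gamma'$, gives
$$\mathbb E\sup_{u\in K}h_U(\Gamma^\top\Gamma u-u)\le2\,\mathbb E\sup_{u\in K,\,x\in U}\langle\Gamma u,\Gamma'x\rangle\le\frac{CW^2}{\sqrt r}.$$
Choose $r=O(W^4)$ so that the right side is at most $1/8$. By Markov's inequality, some $\Gamma$ satisfies
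$$K\subseteq\Gamma^\top\Gamma K+\tfrac12A,\qquad\ell(\Gamma K)\le4W,\qquad\ell(\Gamma U)\le4W.$$

*Correcting.* Regard $\Gamma^\top\Gamma K$ as a subset of $V$ again. For $z\in T_v$, (2) gives
$$h_A(z)\le h_K(-z)\le h_{\Gamma^\top\Gamma K}(-z)+\tfrac12h_A(z).$$
So $2\Gamma^\top\Gamma K$ is corrective. Take $\xi$ from Lemma C.3 for the pair $\Gamma K$, $\Gamma U$. The noise $2\Gamma^\top\xi$ is log-concave, has dimension at most $r$, and absorbs $2\Gamma^\top\Gamma K$ at cost $\varepsilon$. It is $\varepsilon$-private by Lemma 1, and its spread is $2\,\mathbb E\,h_{\Gamma U}(\xi)\le CW^2/\varepsilon$. □

### C.3 The Hadamard Polytope

*Proof of Theorem 4.* The functional $2e_i$ equals 2 at $e_i$ and is at most 1 at every other listed point. The same holds for the functional $\chi_j$ at $\frac2m\chi_j$. So all $4m$ points are vertices, and $\Delta\operatorname{conv}\{\pm2e_i,\pm\chi_j\}$ is corrective. This set is absorbed at cost $\varepsilon$ by
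$$Z=\frac\Delta\varepsilon\Big(2\sum_i\xi_ie_i+\sum_j\xi'_j\chi_j\Big),$$
where the coefficients are iid standard Laplace. Each coordinate of $\varepsilon Z/\Delta$ is a sum of $m+1$ independent Laplace variables of scale at most 2. Since $h_D\le4\|\cdot\|_\infty$, Bernstein's inequality and a union bound give the stated spread.

Now let a noise on a translate of $L$ have finite privacy. By Theorem 1, for each $j$ some $y\in L$ is uniquely maximized at $\frac2m\chi_j$. Then
$$\tfrac2m\langle y,\chi_j\rangle>\|y\|_\infty\ge|y|/\sqrt m,$$
so $|P_L\chi_j|^2\ge m/4$. The vectors $\chi_j/\sqrt m$ form an orthonormal basis, so $\dim L=\frac1m\sum_j|P_L\chi_j|^2\ge m/4$. □

## D PROOFS FOR SECTION 5

### D.1 From Regret to a Small Set

**Lemma D.1** (Localization). *There is an absolute constant $c_0>0$ with the following property. Let $I$ be finite, and let $Y\in\mathbb R_+^I$ be a random vector in an affine space $F$ of dimension at most $k$, where $k\ge1$. Let $0<\beta\le1/2$ and $b>0$, and suppose*
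$$\frac1{|I|}\sum_{i\in I}\Pr[Y_i>b]\le c_0\beta^2.$$
*Then there are $J\subseteq I$ with $|J|\ge(1-\beta)|I|$ and an event of probability at least $e^{-Ck}$ on which each $Y_i$, $i\in J$, varies by at most $2b$.*

*Proof.* We first find a convex set of substantial probability, all of whose points have few large coordinates. We then cover it by translates of a symmetric subset.

The sets $\{i:y_i>b\}$, for $y\in F$, have VC dimension at most $d=k+1$, because the vectors $y-b\mathbf 1$ lie in a linear space of dimension at most $d$. Draw $l=ad$ uniform indices, where $a=\lceil C_1/\beta^2\rceil$. For large $C_1$, (F7) shows that they hit every such set of density above $\beta$, except with probability $4^{-d}$. Put
$$\Omega=\{y\in F:y\ge0,\ y_i\le b\text{ for every sampled }i\}.$$
By Jensen's inequality, the mean of $\Pr[Y\in\Omega]$ over the sample is at least $(1-c_0\beta^2)^{ad}$. This is at least $2^{-d}$ for small $c_0$. Fix a sample that has the hitting property and $\Pr[Y\in\Omega]\ge2^{-d}-4^{-d}\ge4^{-d}$. Intersecting $\Omega$ with a large ball makes it compact and keeps half of this probability.

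Measure volume in the affine hull of $\Omega$, of dimension $k'\le k$. We have $\int|\Omega\cap(2x-\Omega)|\,dx=2^{-k'}|\Omega|^2$, and the integrand vanishes outside $\Omega$. So for some $x\in\Omega$, the symmetric set $U=(\Omega-x)\cap(x-\Omega)$ has volume at least $2^{-k'}|\Omega|$.

Translates of $U/2$ centered in $\Omega$ lie in $x+\frac32(\Omega-x)$, so at most $6^{k'}$ of them are disjoint. Hence at most $6^{k'}$ translates of $U$ cover $\Omega$, and one of them has probability at least $e^{-Ck}$.

Let $J=\{i:x_i\le b\}$. The hitting property gives $|J|\ge(1-\beta)|I|$. Every $u\in U$ has $x\pm u\ge0$, so $|u_i|\le b$ for $i\in J$. □

### D.2 Selection with Abstention

For any $N$, the unit ball of $\mathbb R^k$ contains $N$ points at mutual distance at least $N^{-1/k}$, because fewer than $N$ balls of that radius cannot cover it. Lifting them to a hemisphere gives unit vectors in $\mathbb R^{k+1}$ with at least the same separation.

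*Proof of Theorem 5.* Under score-range adjacency, privacy, regret and dimension are affine invariants. We may therefore replace $Q_n$ by the standard simplex with $n+1$ vertices.

*Upper bound.* Take $n+1$ unit vectors $a_j\in\mathbb R^r$ with separation $\alpha=(n+1)^{-1/(r-1)}$, and put $b=2\Delta/\alpha^2$. Let $Z_j=\langle\xi,a_j\rangle$, where $\xi$ has density proportional to $e^{-\varepsilon|\xi|/b}$. Adding $ba_j$ to $\xi$ raises option $j$ by at least $b\alpha^2/2=\Delta$ relative to each other option. So the image of the ball of radius $b$ is corrective, and it is absorbed at cost $\varepsilon$. The spread is at most
$$2\,\mathbb E|\xi|=2rb/\varepsilon=4r(n+1)^{2/(r-1)}\Delta/\varepsilon.$$

*Lower bound: localization.* Let $R>0$ bound the regret, and put $Y_j=\max_lZ_l-Z_j$. At the score vector $be_j$, the event $Y_j>b$ causes a loss of $b$. So $\Pr[Y_j>b]\le R/b$ for every $b>0$.

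The vector $Y$ lies in an affine space of dimension at most $r+1$. Apply Lemma D.1 with $\beta=1/2$ and $b=4R/c_0$. It gives a set $J$ of at least $n/2$ options and a set $\Xi$ of noise values, of probability $p\ge e^{-Cr}$, such that
$$|\langle z-z',e_i-e_j\rangle|\le CR\qquad(z,z'\in\Xi,\ i,j\in J). \tag{3}$$
Pass to the face spanned by $J$, where $\Xi$ is bounded.

*Equalizing the options.* On $\mathbb R^J$, the convex function
$$w\mapsto\mathbb E\big[\max_j(w_j+Z_j)\mid Z\in\Xi\big]-\frac1{|J|}\sum_jw_j$$
is invariant under adding constants and is coercive modulo constants. Fix a minimizer $w$. The derivative in the direction $\mathbf 1_S$ is nonnegative, so for every $S\subseteq J$,
$$\Pr[\text{some maximizer of }w+Z\text{ lies in }S\mid Z\in\Xi]\ge|S|/|J|. \tag{4}$$

*Counting near-ties.* Let $t=\lceil r/\varepsilon\rceil\Delta$. Call $j$ *close at $z$* if $w_j+z_j>\max_l(w_l+z_l)-t$. If $j$ is close at $Z$, it is the output at $w+te_j$. Privacy gives
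$$\Pr[j\text{ is close at }Z]\le e^{2r}\Pr[M_Z(w)=j].$$
The expected number of close options is thus at most $e^{2r}$. Call $z\in\Xi$ *good* if it has at most $M=2e^{2r}/p$ close options. Given $Z\in\Xi$, the noise is good with probability at least $1/2$.

Apply (4) to the set of options that maximize at no good point. It follows that at least $|J|/2$ options $j$ maximize at some good point $z^{(j)}$. On these options, join $j$ to every other option that is close at $z^{(j)}$. The resulting graph has average degree at most $2M$. By Turán's theorem it has an independent set of size at least $|J|/(4M+2)\ge ne^{-C_2r}$, for an absolute constant $C_2$.

For distinct $j,l$ in this set, $\langle w+z^{(j)},e_j-e_l\rangle\ge t$. Adding the same inequality with $j$ and $l$ exchanged cancels $w$:
$$\langle z^{(j)}-z^{(l)},e_j-e_l\rangle\ge2t.$$
Project onto the direction space $L$ of the noise. By Theorem 1 and (3), Lemma 2 applies when the set has at least two elements. Therefore
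$$ne^{-C_2r}\le\max\{1,(CR/t)^{(r-1)/2}\}.$$
For $r<(\log n)/C_2$, this yields $R\ge c\,r\,n^{2/(r-1)}\Delta/\varepsilon$.

In the remaining range, $r\,n^{2/(r-1)}=O(\log n)$. The claim then follows from the packing bound $R\ge\Delta\log n/(4\varepsilon)$, which holds for every $\varepsilon$-private mechanism on $Q_n$ when $n\ge30$ and $\varepsilon\le1$ (Anonymous, 2027, proof of Theorem 5). □

### D.3 Assignment

Write $\delta(\pi,\pi')$ for the number of rows on which two permutations differ.

*Proof of Theorem 6, upper bounds.* Let $a_1,\dots,a_n$ lie in the unit ball of $\mathbb R^s$ with separation $\alpha$. Let $Z_{ij}=\langle\xi_i,a_j\rangle$, where the $\xi_i$ are iid with density proportional to $e^{-\varepsilon|\xi|/b}$. This noise has spread at most $2nsb/\varepsilon$. It absorbs, at cost $\varepsilon$, the image $K$ of $\{\sum_i|\xi_i|\le b\}$. It remains to make $K$ corrective.

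For (b), take unit vectors with $\alpha=n^{-1/(s-1)}$, and let $b=2\Delta/\alpha^2$. A nonzero $z\in T_{X_\pi}$ has zero row and column sums and is nonnegative off $\pi$. Let $\theta=\max_i(-z_{i\pi(i)})>0$, attained in row $i$. As observed by Anonymous (2027), $X_\pi+z/\theta$ is doubly stochastic, so $h_A(z)\le\Delta\theta$. Let $u\in K$ correspond to $\xi_i=ba_{\pi(i)}$, with all other rows zero. Then
$$-\langle u,z\rangle=b\sum_{j\ne\pi(i)}z_{ij}\big(1-\langle a_{\pi(i)},a_j\rangle\big)\ge b\alpha^2\theta/2=\Delta\theta.$$
This proves (2), and hence (b).

For (d), take points of the ball with $\alpha=n^{-1/s}$, and let $b=4n\Delta_\infty/\alpha^2$. Let $u\in K$ correspond to $\xi_i=(b/n)a_{\pi(i)}$ for all $i$. For every $\pi'$ and every allowed shift $d$,
$$\langle u,X_\pi-X_{\pi'}\rangle=\frac b{2n}\sum_i|a_{\pi(i)}-a_{\pi'(i)}|^2\ge2\Delta_\infty\delta(\pi,\pi')\ge\langle d,X_{\pi'}-X_\pi\rangle.$$
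So $u+d\in N_{X_\pi}$, which proves the upper bound in (d). □

*Proof of (a).* Take $s=1$ in the last construction. Constant $\xi$ gives a matrix orthogonal to $V$, so the dimension is at most $n-1$. By Theorem 1, this bound holds under every adjacency.

For the lower bound, take $\lfloor n/2\rfloor$ disjoint transpositions, and let $z_l$ be the matrix of the $l$-th minus the identity. The $z_l$ are linearly independent. If $\dim L<\lfloor n/2\rfloor$, some nonzero $z=\sum_lt_lz_l$ is orthogonal to $L$. It lies in the tangent cone at the product of the transpositions with $t_l<0$. Every interior point of the normal cone there pairs negatively with $z$, so Theorem 1(b) fails. □

*Proof of (c) and the lower bounds in (d).* Put $r=sn$ and $\beta=s/\log n$, which we may assume is below a small absolute constant. Let $R>0$ bound the regret.

*Localization.* Choose optimal dual variables $p_i,q_j$ for the assignment problem with scores $Z$, measurably, for instance those of least norm. The reduced costs $Y_{ij}=p_i+q_j-Z_{ij}$ are nonnegative and satisfy $\langle Y,x\rangle=h_Q(Z)-\langle Z,x\rangle$ on $Q$. They lie in an affine space of dimension at most $r+2n\le3r$.

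Let $X_{\hat\pi}$ be the output at $gX_\pi$, for $g>0$. The regret bound gives $\mathbb E\,\delta(\hat\pi,\pi)\le R/g$. Optimality of the output gives $\langle Y,X_{\hat\pi}\rangle\le gn$. Therefore, for $b>0$,
$$\mathbb E\,\#\{i:Y_{i\pi(i)}>b\}\le R/g+gn/b.$$
Optimize $g$ and average over $\pi$. The expected fraction of entries of $Y$ above $b$ is then at most $2\sqrt{R/(nb)}$.

Apply Lemma D.1 with $b=4R/(nc_0^2\beta^4)$. It gives a set $J$ of at least $(1-\beta)n^2$ entries, and a set $\Xi$ of noise values of probability at least $e^{-Cr}$. On $\Xi$, each $Y_{ij}$ with $(i,j)\in J$ varies by at most $2b$.

*A large face.* At least half of all permutations use at most $2\beta n$ entries outside $J$. There are at most $2^nn^{2\beta n}$ possibilities for this set of entries. So some face $F$, whose vertices all agree outside $J$, has at least $n!/(2^{n+1}n^{2\beta n})$ vertices.

The difference of two vertices of $F$ has at most $2n$ nonzero entries, all in $J$, and it is orthogonal to every matrix $(p_i+q_j)$. Hence $\Xi$ has $h_{F-F}$-diameter at most $4nb\le CR/\beta^4$.

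*A packing.* A Hamming ball of radius $\beta n$ contains at most $2^nn^{\beta n}$ permutations, and $n^{\beta n}=e^r$. Greedy selection therefore gives
$$N\ge\frac{n!}{2^{2n+1}e^{3r}}\ge n^ne^{-7r}$$
vertices $X_\pi$ of $F$ at mutual distance greater than $\beta n$. The shifts $\Delta X_\pi/n$ are allowed under score-range adjacency, and under per-score adjacency when $\Delta=n\Delta_\infty$. They form a $(\beta\Delta/2)$-packing of $F$.

Apply Proposition C.1 on $F$, with
$$(pN)^{1/r}\ge c\,n^{1/s},\qquad\kappa\le\frac{CR\varepsilon}{r\beta^5\Delta}.$$
Since $n^{1/s}=e^{1/\beta}$ exceeds a large constant, part (a) of the proposition gives $\kappa\ge c\,n^{1/s}$. For log-concave noise, part (b) gives $\kappa\ge c\,n^{2/s}$. Solving for $R$ proves both bounds. □
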